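\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\df}{\mathrm{df}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Degrees of Freedom of Forward Stepwise Regression with Collinear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward stepwise regression with $k$ steps is commonly held to use at least $k$ degrees of freedom, the excess being the cost of searching for features. We show that this is false in general and find the limits of its validity. When the response is pure noise, the infimum of the degrees of freedom over all designs is exactly $2$, for every $k\geq 2$. For an arbitrary mean, the bound $k$ holds if all pairwise feature correlations are at most $1/(2k-1)$ in absolute value. Under any weaker bound on the correlations, the degrees of freedom can be arbitrarily negative. We also show that, for every design, the sum of squares explained by two steps on pure noise stochastically dominates a $\chi^2_2$ variable.

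\vspace{0.1in} \noindent \textbf{Key words:} Feature Selection, Forward Stepwise Regression, Degrees of Freedom, Collinearity, Waist Inequality.

\vspace{0.1in} \noindent \textbf{AMS 2000 Subject Classification:} Primary: 62J05, 60G15.
\end{abstract}

\section{Introduction}\label{intro}
The degrees of freedom of a learning method measure how far its training error understates its prediction error~\cite{efron}. Least squares on $k$ fixed features has $k$ degrees of freedom. When the features are selected from the data, the excess over $k$ is called the \emph{search degrees of freedom}. Tibshirani~\cite{tib} introduced this quantity and showed that, with orthogonal features, it is positive for best subset selection and for the relaxed lasso. For best subset selection it is nonnegative with any design, because the fit is a nearest point map~\cite{hansen}, and it can be arbitrarily large~\cite{janson}. For forward stepwise regression, positivity is observed in simulations~\cite{hastie} and is stated as a general property in the survey~\cite{hesterberg}. To our knowledge it has been neither proved nor refuted for correlated features.

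We settle this question in the negative, in two sharp forms. First, the inequality fails on pure noise for every $k\geq 3$: with suitably collinear features, $k$ steps use barely more than two degrees of freedom, and they never use fewer than two. Second, we find the exact level of pairwise correlation up to which the inequality is guaranteed for every signal.

Section~\ref{sec_main} contains both theorems and their proofs. It ends with a geometric lemma about the first two steps, which supplies the universal lower bound.

\section{The Cost of Forward Selection}\label{sec_main}
Let $X$ be a design whose columns, the \emph{features}, are $x_1,\ldots,x_p\in\mathbb{R}^n$. The response is $y=\mu+Z$, where $\mu\in\mathbb{R}^n$ is fixed and $Z$ is standard Gaussian. Whenever we run $k$ steps, we assume that $X$ has rank at least $k$.

Let $U_t$ be the span of the features selected in the first $t$ steps, with $U_0=\{0\}$, and let $P_t$ be the orthogonal projection onto $U_t$. For $x_j\notin U_t$, define the \emph{adjusted feature}
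\[u_j:=\frac{(I-P_t)x_j}{\|(I-P_t)x_j\|}\]
and call $|\ip{u_j}{y}|$ its \emph{score}. Adding $x_j$ reduces the residual sum of squares by the square of the score. Step $t+1$ of forward stepwise regression selects a feature of highest score, with ties broken by the smallest index. Rescaling the features does not affect the procedure.

The degrees of freedom after $k$ steps are
\[\df_k(X,\mu):=\sum_{i=1}^n \mathrm{Cov}\left(y_i,(P_ky)_i\right)=\mathbb{E}\ip{Z}{P_ky},\]
where $P_k$ depends on $y$. If $y'$ is an independent copy of $y$, then
\begin{equation}\label{optimism}
\mathbb{E}\|y'-P_ky\|^2-\mathbb{E}\|y-P_ky\|^2=2\,\df_k(X,\mu).
\end{equation}
For pure noise, $\df_k(X,0)=\mathbb{E}\|P_kZ\|^2$ is the expected explained sum of squares. Our first result concerns this case.

\begin{Theorem}\label{thm_null}
$(a)$ For every $k\geq2$ and every design $X$ with $p$ features,
\begin{equation}\label{low_bound}
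\df_k(X,0)\geq \max\left(2,\frac{k^3}{200p^2}\right).
\end{equation}
$(b)$ For every $k\geq 2$ and $\varepsilon>0$ there is a design $X$ with $k+2$ rows such that
\[\df_k(X,0)\leq 2+\varepsilon.\]
$(c)$ For every $\varepsilon>0$ there is a constant $C$ such that, for every $k\geq2$, some design $X$ with at most $Ck$ features satisfies
\[\df_k(X,0)\leq 4+\varepsilon k.\]
\end{Theorem}

Thus $\inf_X\df_k(X,0)=2$ for all $k\geq2$. Although every step maximises the explained sum of squares, the selected model can explain far less noise than any $k$ linearly independent features fixed in advance. By $(a)$ and $(c)$, as $k\rightarrow\infty$ the infimum over designs with at most $p=p(k)$ features is $o(k)$ if and only if $p/k\rightarrow\infty$. We do not determine the exact rate in $p/k$.

Refitting the active set of the lasso cannot behave in this way. Let $\hat\beta$ minimise $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$, with residual $r$, and let $P$ project onto the span of the active features. The lasso has $\mathbb{E}\,\mathrm{rank}(P)$ degrees of freedom~\cite{taylor}. At $\mu=0$, refitting adds $\mathbb{E}\ip{y}{Pr}=\mathbb{E}(\lambda\|\hat\beta\|_1+\|Pr\|^2)\geq0$.

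Our second result allows an arbitrary mean. Scale the features to unit length and let $\rho(X):=\max_{i\neq j}|\ip{x_i}{x_j}|$.

\begin{Theorem}\label{thm_signal} Let $k\geq2$.\\
$(a)$ If $\rho(X)\leq\frac{1}{2k-1}$, then $\df_k(X,\mu)\geq k$ for every $\mu$.\\
$(b)$ Let $\frac{1}{2k-1}<\rho<\frac1k$, and let $X$ consist of $k+1$ unit vectors in $\mathbb{R}^{k+1}$ with all pairwise inner products equal to $-\rho$. Then there is a vector $\mu_0$ such that
\[\lim_{\lambda\rightarrow\infty}\frac{\df_k(X,\lambda\mu_0)}{\lambda}<0.\]
\end{Theorem}

In particular, discarding features until all pairwise correlations are at most $1/(2k-1)$ guarantees a nonnegative search cost, and no larger cutoff does. In part $(b)$, identity~(\ref{optimism}) shows that the expected training error can exceed the expected prediction error by any amount.

The value $1/(2k-1)$ is also the threshold for exact sparse recovery by greedy methods~\cite{tropp,herzet}. The bound on partial correlations and the equiangular design that we use come from that literature; see~\cite{herzet}. Formula~(\ref{jump}) below is a polyhedral case of the extensions of Stein's identity to discontinuous estimators in~\cite{tib,mikkelsen}.

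We also use the Chernoff bound
\begin{equation}\label{chernoff}
\mathbb{P}(\chi^2_k\leq ak)\leq (ae)^{k/2}\qquad\text{for }0<a<1.
\end{equation}

\emph{Proof of Theorem~\ref{thm_null}$(a)$}: Since $\|P_kZ\|\geq\|P_2Z\|$, the bound $\df_k(X,0)\geq2$ follows from Lemma~\ref{lem_two} at the end of this section.

There are at most $(ep/k)^k$ possibilities for $U_k$. By~(\ref{chernoff}) and the union bound, with $a=k^2/(4e^3p^2)$, we have $\mathbb{P}(\|P_kZ\|^2\leq ak)\leq 2^{-k}$. Hence $\df_k(X,0)\geq ak/2$, which gives the second term in~(\ref{low_bound}).~\qed

\medskip
\emph{Proof of Theorem~\ref{thm_null}$(b)$}: We place groups of nearly identical features along a half circle. The first step picks a group whose internal directions carry almost no noise. After that step, every feature outside the group points essentially along the tangent of the circle, which carries even less noise. The procedure is therefore confined to the group.

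\emph{The design}. Fix $m\geq2$ and write $y=Z=(z,w)\in\mathbb{R}^2\oplus\mathbb{R}^m$. Choose a finite set ${\cal D}=\{d_0,\ldots,d_{L-1}\}$ of unit vectors in $\mathbb{R}^m$, with ${\cal D}=-{\cal D}$, dense enough that
\begin{equation}\label{net}
\mathbb{E}\left(\|w\|^2-\max_{d\in{\cal D}}\ip{d}{w}^2\right)\leq\frac{\varepsilon}{2}.
\end{equation}
For $d\in{\cal D}$, let $h_{d,1},\ldots,h_{d,m-1}$ be an orthonormal basis of the complement $d^\perp\subset\mathbb{R}^m$, and put $h_{d,0}:=0$.

For a large integer $N$, set $\delta:=\pi/N$. For $0\leq i<N$ define
\[c_i:=(\cos i\delta,\sin i\delta),\qquad c_i':=(-\sin i\delta,\cos i\delta),\qquad d(i):=d_{i\bmod L}.\]
The $i^{th}$ \emph{group} consists of the $m$ features
\begin{equation}\label{design}
x_{i,r}:=c_i+\delta^{3/2}d(i)+\delta^2h_{d(i),r},\qquad 0\leq r<m.
\end{equation}

For $d\in{\cal D}$ and a nonempty set $B\subseteq\{0,\ldots,m-1\}$, let
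\[H_{d,B}:=\spn\{h_{d,b}-h_{d,b'}:b,b'\in B\}.\]
The points $h_{d,0},\ldots,h_{d,m-1}$ are affinely independent. So for $b\in B$ and $r\notin B$, the component of $h_{d,r}-h_{d,b}$ orthogonal to $H_{d,B}$ is nonzero. Let ${\cal H}$ be the set of all such components, scaled to unit length. This set is finite and does not depend on $N$.

Almost surely, the following three properties hold:\\
$(i)$ The second coordinate of $z$ is nonzero.\\
$(ii)$ A unique $d^*\in{\cal D}$ maximises $\ip{d}{w}$.\\
$(iii)$ The number $\gamma:=\min_{h\in{\cal H}}|\ip{h}{w}|$ is positive.

We fix such a $y$ and let $N\rightarrow\infty$. All error terms below are uniform over the features, but may depend on $y$, $m$ and ${\cal D}$. The runs on $y$ and $-y$ coincide, so we may assume that $z$ lies in the open upper half plane.

\emph{The first step}. Since $\|x_{i,r}\|=1+O(\delta^3)$, the initial score of $x_{i,r}$ is
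\begin{equation}\label{first_score}
\left|\ip{c_i}{z}+\delta^{3/2}\ip{d(i)}{w}\right|+O(\delta^2).
\end{equation}
For large $N$, some $c_i$ with $d(i)=d^*$ makes an angle of at most $L\delta$ with $z$. The highest score is therefore at least
\begin{equation}\label{best_score}
\|z\|+\delta^{3/2}\ip{d^*}{w}-O(\delta^2).
\end{equation}

Let $J$ be the group of the selected feature. By~(\ref{first_score}) and~(\ref{best_score}), we have $|\ip{c_J}{z}|\rightarrow\|z\|$. The point $-z/\|z\|$ is at positive distance from the upper half circle, so
\begin{equation}\label{tangent}
c_J\rightarrow \frac{z}{\|z\|}\qquad\text{and}\qquad\ip{c_J'}{z}\rightarrow0.
\end{equation}
The selected score is then at most $\|z\|+\delta^{3/2}\ip{d(J)}{w}+O(\delta^2)$. Comparing with~(\ref{best_score}) gives $\ip{d(J)}{w}\geq\ip{d^*}{w}-O(\delta^{1/2})$. By property $(ii)$, we get $d(J)=d^*$ for all large $N$.

\emph{The later steps}. Suppose that the features selected so far are $\{x_{J,b}:b\in B\}$, and fix $b\in B$. Their span is $U=\spn(x_{J,b})+H_{d^*,B}$, which is orthogonal to $c_J'$. For a feature of a group $i\neq J$,
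\[x_{i,r}-\ip{c_i}{c_J}x_{J,b}=\ip{c_i}{c_J'}c_J'+O(\delta^{3/2}),\]
and $|\ip{c_i}{c_J'}|\geq\sin\delta$. Its adjusted feature is thus $\pm c_J'+O(\delta^{1/2})$. By~(\ref{tangent}), its score is $o(1)$.

Next consider $x_{J,r}$ with $r\notin B$. Modulo $U$, it equals $\delta^2(h_{d^*,r}-h_{d^*,b})$, and hence a nonzero multiple of some $h\in{\cal H}$ orthogonal to $H_{d^*,B}$. The space $U$ is the orthogonal sum of $H_{d^*,B}$ and a line spanned by a vector $c_J+O(\delta^{3/2})$. So the projection of $h$ onto $U$ is $O(\delta^{3/2})$, and the score of $x_{J,r}$ is at least $\gamma-o(1)$.

By induction, for large $N$ the first $m$ steps select exactly the group $J$. Writing $s_t$ for the score of the feature selected at step $t$, we have also shown that
\begin{equation}\label{score_gap}
\min_{t\leq m}s_t\geq\min(\|z\|,\gamma)-o(1)\qquad\text{and}\qquad s_{m+1}=o(1).
\end{equation}
Finally, $U_m$ is the orthogonal sum of $\spn(c_J+\delta^{3/2}d^*)$ and $(d^*)^\perp\subset\mathbb{R}^m$. Therefore, almost surely,
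\[\|P_my\|^2\longrightarrow\|z\|^2+\|w\|^2-\ip{d^*}{w}^2.\]
Since $\|P_my\|^2\leq\|y\|^2$, dominated convergence and~(\ref{net}) give $\df_m(X,0)\leq2+\varepsilon$ for large $N$. Taking $m=k$ completes the proof.~\qed

\medskip
\emph{Proof of Theorem~\ref{thm_null}$(c)$}: Fix an integer $m\geq\max(2,8/\varepsilon)$. Let $M^2$ be the second moment of $\chi^2_{m+2}$, and choose $\eta>0$ with $3M\sqrt{\eta}\leq1$.

Take the design~(\ref{design}), built with $1$ in place of $\varepsilon$ in~(\ref{net}). Call its response \emph{good} if
\[\min_{t\leq m}s_t>\tau>s_{m+1}.\]
By~(\ref{score_gap}), we can choose first $\tau>0$ and then $N$ so that the response is good with probability at least $1-\eta$ and $\mathbb{E}\|P_my\|^2\leq3$. These choices do not depend on $k$.

Let $X$ be block diagonal with $q:=\lceil 2k/m\rceil$ copies of this design. It has $qNm\leq(2k+m)N$ features and rank at least $qm\geq k$. The blocks are orthogonal, so the run on $X$ interleaves initial segments of the runs on the separate blocks.

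Suppose that at least $q/2$ blocks are good. Before each of the first $k$ steps, fewer than $qm/2$ features have been selected. Some good block has then received fewer than $m$ steps, and it offers a score above $\tau$. Consequently no good block receives more than $m$ of the first $k$ steps.

Let $y^{(b)}$ be the response in block $b$, and let $P_m^{(b)}$ be the projection after $m$ steps of its own run. Let $E$ be the event that fewer than $q/2$ blocks are good. We have shown that
\[\|P_ky\|^2\leq\sum_{b=1}^q\left(\|P_m^{(b)}y^{(b)}\|^2+\|y^{(b)}\|^2\,\mathbf{1}(b\text{ is not good})+\|y^{(b)}\|^2\,\mathbf{1}(E)\right).\]
The Markov inequality gives $\mathbb{P}(E)\leq2\eta$. By the Cauchy--Schwarz inequality,
\[\df_k(X,0)\leq q\left(3+M\sqrt{\eta}+M\sqrt{2\eta}\right)\leq4q\leq4+\varepsilon k,\]
as required.~\qed

\medskip
\emph{Proof of Theorem~\ref{thm_signal}}: We first express the search cost through the jumps of the fit. For every subspace spanned by at most $k-1$ features, and every pair $u,u'$ of features adjusted for that subspace, take the hyperplanes $(u\pm u')^\perp$ whose normals are nonzero. These finitely many hyperplanes divide $\mathbb{R}^n$ into open cells, and the sequence of selected features is constant on each cell.

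A \emph{wall} is a connected component of the set of points that lie on exactly one of the hyperplanes. For a wall $F$ with unit normal $\nu$, let $P_+$ be the value of $P_k$ on the side to which $\nu$ points, and let $P_-$ be its value on the other side.

Let $\phi$ be the density of $y$. On each cell, the divergence of $\phi(y)P_ky$ equals $\phi(y)\left(k-\ip{y-\mu}{P_ky}\right)$. Applying the divergence theorem to each cell and summing gives
\begin{equation}\label{jump}
\df_k(X,\mu)=k+\sum_F\int_F\ip{\nu}{(P_+-P_-)y}\,\phi(y)\,dy,
\end{equation}
where the integrals are with respect to surface measure.

\emph{Part $(a)$}. Put $\rho_t:=1/(2k-1-t)$ for $0\leq t\leq k-1$. After $t$ steps, the adjusted features of any two unselected features have inner product at most $\rho_t$ in absolute value. Indeed, this holds for $t=0$, and the formula for a partial correlation shows that one more step replaces the bound $\rho_t$ by
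\[\frac{\rho_t+\rho_t^2}{1-\rho_t^2}=\frac{\rho_t}{1-\rho_t}=\rho_{t+1}.\]
Since $\rho_t\leq1/k<1$, any two such adjusted features are linearly independent.

Let $y$ lie on a wall with $P_+\neq P_-$. By continuity, the runs from the two adjacent cells are both valid runs at $y$, if ties may be broken arbitrarily. Suppose that they first differ at step $s+1$, where the $+$ run selects the adjusted feature $u$ and the $-$ run selects $u'$.

The two scores at $y$ are equal. They are nonzero, since otherwise $y$ would lie on both hyperplanes $(u\pm u')^\perp$. Choose signs so that $\ip{u}{y}=\ip{u'}{y}>0$. Then $\nu=(u-u')/\|u-u'\|$. Using $P_+u=u$ and $P_-u'=u'$, we get
\begin{equation}\label{jump_two}
\ip{u-u'}{(P_+-P_-)y}=\ip{u'}{y-P_+y}+\ip{u}{y-P_-y}.
\end{equation}
By~(\ref{jump}) and symmetry, it suffices to show that $\ip{u'}{y-P_+y}\geq0$.

We follow the $+$ run. If it eventually selects the feature corresponding to $u'$, this inner product is zero. Otherwise, let $g_t$ be the highest score after $t$ steps, and for $s\leq t\leq k$ let
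\[a_t:=\frac{\ip{u'}{y-P_ty}}{\|(I-P_t)u'\|}\]
be the signed score of that feature. We claim that
\begin{equation}\label{invariant}
a_t\geq\left(1-\frac tk\right)g_t\qquad\text{for }s\leq t\leq k.
\end{equation}
This holds for $t=s$, because $a_s=g_s$.

Suppose that it holds for some $t<k$. Step $t+1$ changes the signed score $a$ of any remaining feature to $(a-cg_t)/\sqrt{1-c^2}$, for some $c$ with $|c|\leq\rho_t$. As $|a|\leq g_t$, this expression is nonincreasing in $c$. Hence
\[a_{t+1}\geq\frac{a_t-\rho_tg_t}{\sqrt{1-\rho_t^2}}\qquad\text{and}\qquad g_{t+1}\leq\frac{(1+\rho_t)g_t}{\sqrt{1-\rho_t^2}}.\]
Together with the identity
\[1-\frac tk-\rho_t=\left(1-\frac{t+1}{k}\right)(1+\rho_t),\]
these bounds give~(\ref{invariant}) for $t+1$. At $t=k$ we obtain $a_k\geq0$, which proves $(a)$.

\emph{Part $(b)$}. The features are linearly independent because $\rho<1/k$. Change the sign of one of them and call it $x_0$. Then $\ip{x_0}{x_i}=\rho$ and $\ip{x_i}{x_j}=-\rho$ for distinct $i,j\in\{1,\ldots,k\}$. By symmetry, at every step all unselected features are at the same distance from the selected span. Comparing scores is therefore the same as comparing absolute inner products with the residual.

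Let $y^*$ satisfy $\ip{x_i}{y^*}=1$ for $0\leq i\leq k$. If $y^*$ is regressed on $t\geq1$ of the features $x_1,\ldots,x_k$, every coefficient equals $\beta_t:=1/(1-(t-1)\rho)>0$. The residual $r$ satisfies
\begin{equation}\label{equi}
\ip{x_0}{r}=(1-(2t-1)\rho)\beta_t\qquad\text{and}\qquad\ip{x_i}{r}=(1+\rho)\beta_t
\end{equation}
for every unselected $i\geq1$. For $1\leq t<k$, the first quantity is strictly smaller than the second in absolute value. For $t=k$, the first quantity is negative, because $\rho>1/(2k-1)$.

These strict inequalities persist on a neighbourhood of $y^*$. So do the inequalities $\ip{x_i}{y}>\rho\ip{x_0}{y}>0$ for $i\geq1$. Choose $\mu_0$ in this neighbourhood with
\[\ip{x_0}{\mu_0}=\ip{x_1}{\mu_0}>\max_{i\geq2}\ip{x_i}{\mu_0}.\]
Such points form a nonempty open subset of $(x_1-x_0)^\perp$, so we may take $\mu_0$ on a wall. Let $\nu:=(x_1-x_0)/\|x_1-x_0\|$.

On the $+$ side, the run selects $x_1$ and then, by~(\ref{equi}), all of $x_2,\ldots,x_k$. Thus $\ip{x_0}{\mu_0-P_+\mu_0}<0$. On the $-$ side, it selects $x_0$ and then the feature maximising $\ip{x_i}{y}-\rho\ip{x_0}{y}$, which is $x_1$. Thus $\ip{x_1}{\mu_0-P_-\mu_0}=0$. Identity~(\ref{jump_two}) now gives
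\[\Delta:=\ip{\nu}{(P_+-P_-)\mu_0}<0.\]

For $y=\lambda\mu_0+Z$ we have
\[\frac{\df_k(X,\lambda\mu_0)}{\lambda}=\mathbb{E}\ip{Z}{P_k\mu_0}+\frac{\mathbb{E}\|P_kZ\|^2}{\lambda}.\]
The run on $y$ is the run on $\mu_0+Z/\lambda$. So almost surely, for all large $\lambda$, the projection $P_k$ equals $P_+$ or $P_-$ according to the sign of $\ip{\nu}{Z}$. By dominated convergence the right side tends to $\Delta/\sqrt{2\pi}<0$.~\qed

\subsection*{Two Steps on Pure Noise}
Scale the features to unit length, and let ${\cal V}:=\{\pm x_1,\ldots,\pm x_p\}\subset S^{n-1}$. We write $\dist$ for the angular distance on the sphere. We use the relative neighbourhood graph of Toussaint~\cite{toussaint}.

\begin{Definition}\label{def_nbr}
Distinct points $a,b\in{\cal V}$ are \emph{neighbours} if every $c\in{\cal V}$ satisfies
\[\max\left(\dist(c,a),\dist(c,b)\right)\geq\dist(a,b).\]
\end{Definition}

Any two points of ${\cal V}$ are joined by a chain of neighbours. Indeed, if distinct points $a,b$ are not neighbours, then some $c$ is at distance less than $\dist(a,b)$ from both, and we conclude by induction on the finitely many values of the distance. If $X$ has rank at least two, antipodal points are not neighbours. Each pair of neighbours is then joined by a unique shortest arc.

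We also need the following case of Gromov's waist inequality~\cite{gromov}; see~\cite{vershynin} for this formulation. Let $n\geq4$ be even, and let $f:S^1\rightarrow S^{n-1}$ be continuous with $f(-v)=-f(v)$. If $\Theta$ is uniform on $S^{n-1}$ and $\Gamma_0$ is a great circle, then
\begin{equation}\label{waist}
\mathbb{P}\left(\dist(\Theta,f(S^1))\leq\theta\right)\geq\mathbb{P}\left(\dist(\Theta,\Gamma_0)\leq\theta\right)\qquad\text{for all }\theta>0.
\end{equation}

\begin{Lemma}\label{lem_two} Let $X$ have rank at least two, and let $\mu=0$. For every $t\geq0$,
\[\mathbb{P}\left(\|P_2Z\|^2\geq t\right)\geq\mathbb{P}\left(\chi_2^2\geq t\right).\]
In particular, $\df_2(X,0)\geq2$.
\end{Lemma}

Equality holds for every design of rank two. In general, two greedy steps can fit a given response worse than a fixed pair of features does. We compare them instead with a fixed closed curve on the sphere.

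\medskip
\emph{Proof of Lemma~\ref{lem_two}}: Appending zero rows to $X$ does not change the law of $\|P_2Z\|$, so we may assume that $n\geq4$ is even.

Take a chain of neighbours from $x_1$ to $-x_1$, and join consecutive points by shortest arcs. This path, followed by its antipodal image, is a closed curve $\Gamma=f(S^1)$ with $f$ continuous and odd. Since ${\cal V}=-{\cal V}$, every arc of $\Gamma$ joins two neighbours. We claim that for every response $y$,
\begin{equation}\label{curve}
\|P_2y\|\geq\max_{v\in\Gamma}\ip{v}{y}.
\end{equation}

Let $c\in{\cal V}$ be the first selected feature, with its sign chosen so that $\ip{c}{y}=\max_{v\in{\cal V}}\ip{v}{y}$. Suppose that~(\ref{curve}) fails. Then on some arc of $\Gamma$, with endpoints $a$ and $b$, the maximum $R$ of $\ip{\cdot}{y}$ satisfies
\[R>\|P_2y\|\geq\ip{c}{y}\geq\max\left(\ip{a}{y},\ip{b}{y}\right).\]
This maximum is attained at an interior point of the arc, which must be the direction of the projection of $y$ onto $\spn(a,b)$. Hence there are $\alpha,\beta>0$ with
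\[\ip{a}{y}=R\cos\alpha,\qquad\ip{b}{y}=R\cos\beta,\qquad\alpha+\beta=\dist(a,b)<\pi.\]
By Definition~\ref{def_nbr}, after exchanging $a$ and $b$ if necessary, we have $\dist(c,b)\geq\dist(a,b)$. Since $\ip{a}{y}\leq\ip{c}{y}<R$, we can write $\ip{c}{y}=R\cos\alpha'$ with $0<\alpha'\leq\alpha$.

Let $\bar y$ be the projection of $y$ onto $\spn(c,b)$. The second step adds the best feature given $c$, so $\|\bar y\|\leq\|P_2y\|<R$. We can therefore add to $\bar y/R$ a nonzero vector orthogonal to $b$ and $c$, to obtain a unit vector $v$. This vector satisfies $\dist(v,c)=\alpha'$ and $\dist(v,b)=\beta$. Consequently,
\[\dist(a,b)\leq\dist(c,b)\leq\alpha'+\beta\leq\alpha+\beta=\dist(a,b)<\pi.\]
The triangle inequality for $c,v,b$ is thus an equality, which forces $v$ onto the shortest arc from $c$ to $b$. This contradicts $v\notin\spn(c,b)$, and so~(\ref{curve}) holds.

Now let $y=Z$. The direction $\Theta:=Z/\|Z\|$ is uniform and independent of $\|Z\|$, and~(\ref{curve}) reads
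\[\|P_2Z\|\geq\|Z\|\cos\dist(\Theta,\Gamma).\]
By~(\ref{waist}), the right side stochastically dominates $\|Z\|\cos\dist(\Theta,\Gamma_0)$. The latter is the length of the projection of $Z$ onto a fixed plane, and its square has the $\chi^2_2$ distribution.~\qed

\end{document}
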